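# Statistical and Computational Limits of Debiased U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slow the first step can be in root-$n$ inference on the Gini coefficient of predicted income, a leading measure of Inequality of Opportunity (IOp). The Debiased Machine Learning (DML) U-estimator of Escanciano and Terschuur has bias of order $\epsilon^{1+\beta}$, where $\epsilon$ is the first-step error and $\beta$ is a margin parameter. For high-dimensional regressions without sparsity, we show that this trade-off is a limit on computation rather than on information.

First, we find the minimax rate up to logarithms. When $\beta=1$, DML supports up to $n^{1/2}$ regressors. Oracle inference is in fact possible with up to $n^{7/11}$, and with nearly $n$ if circumstances are also recorded in a large auxiliary sample. Second, a polynomial-time estimator that improves on the DML rate by any power of $n$ would yield a polynomial-time quantum algorithm for worst-case lattice problems. This holds with any polynomial amount of auxiliary data, and it extends to the Area Under the ROC Curve. Under the standard assumption of lattice cryptography, the $n^{-1/4}$ rule is therefore necessary for feasible estimators of IOp, although it is not necessary for estimators in general.

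## 1. Introduction

Two-step estimators with Machine Learning (ML) first steps are now routine in empirical economics. Their usual justification is Debiased Machine Learning (DML), which combines an orthogonal moment with sample splitting and asks the first step to converge faster than $n^{-1/4}$ (Chernozhukov et al., 2018). This is demanding when there are many covariates. It therefore matters whether the requirement comes from the problem or only from the method.

Escanciano and Terschuur (2022), henceforth ET, extend DML to parameters that average over pairs of individuals. Their main example is Inequality of Opportunity (IOp),
$$
\theta_0=\frac{\mathbb E|\Delta_0|}{2\,\mathbb E[Y_i]},\qquad \Delta_0=\gamma_0(X_i)-\gamma_0(X_j),\qquad \gamma_0(x)=\mathbb E[Y_i\mid X_i=x], \tag{1.1}
$$
where $Y_i$ is income and $X_i$ collects circumstances. The Area Under the ROC Curve (AUC) depends on the same numerator.

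Because the absolute value has a kink, the bias of their DML U-estimator depends on how often two predictions are nearly tied. Under a margin condition $P(|\Delta_0|\le t)\le Ct^\beta$, ET bound the bias by a multiple of $\|\hat\gamma-\gamma_0\|_q^{q(1+\beta)/(q+\beta)}$. The exponent rises to $1+\beta$ as $q\to\infty$. In the leading case $\beta=1$ they need the rate $n^{-3/8}$ in $L_2$, or $n^{-1/4}$ in the supremum norm. These conditions are sufficient, and ET leave higher-order debiasing for future work.

This paper asks whether any estimator can do better. We study a linear first step with $d$ sub-Gaussian regressors of unknown distribution and no sparsity, so that the first-step error is $\sqrt{d/n}$. Circumstances are observed for $N\ge n$ individuals, as when a survey is complemented by a census. The case $N=n$ has no auxiliary data.

Our first result is that the minimax rate for $\theta_0$ is, up to logarithms,
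$$
\frac1{\sqrt n}+\Big(\frac{\sqrt d}{n}\Big)^{\frac{1+\beta}2}+\Big(\frac dn\Big)^{\frac12+\frac{3\beta}8}\sqrt{\frac dN}. \tag{1.2}
$$
The DML U-estimator attains
$$
\frac1{\sqrt n}+\Big(\frac dn\Big)^{\frac{1+\beta}2}. \tag{1.3}
$$
Whenever bias dominates in (1.3), the rate (1.2) is faster by a power of $n$. We attain (1.2) by adding a correction of infinite order to the ET estimator. When the last two terms of (1.2) are of smaller order than the first, the corrected estimator has the limiting distribution and standard error derived by ET.

Our second result is that this improvement cannot be computed. A polynomial-time estimator that beats (1.3) by a power of $n$ can be turned into a polynomial-time quantum algorithm for the approximate shortest vector problem on every lattice. The presumed difficulty of that problem is the foundation of lattice cryptography. Under this assumption, the ET estimator has the best exponent among all polynomial-time estimators, and a census of polynomial size does not change the exponent.

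For smooth functionals, first-order debiasing can be optimal when only an error rate for the first step is known (Balakrishnan, Kennedy and Wasserman, 2023). Additional structure allows higher-order corrections (Robins et al., 2008; Chernozhukov and Shi, 2026). In particular, the variance of linear predictions has simple root-$n$ estimators with far more than $\sqrt n$ regressors (Kong and Valiant, 2018; Cai and Guo, 2020; Kline, Saggio and Sølvsten, 2020).

For functionals with a kink, inference has mostly relied on first-order orthogonality or smoothing; see Williamson et al. (2023), Whitehouse et al. (2025) and Feng et al. (2026). The closest precedents for our upper bound concern optimal policy values. Kong, Valiant and Brunskill (2020) obtain the rate $d^{1/4}/\sqrt n$ for Gaussian regressors. Lee et al. (2023) allow other regressors with known moments, at a sample cost exponential in the inverse accuracy. Neither paper studies margin conditions or root-$n$ inference.

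Our computational bound belongs to the literature on statistical–computational gaps; see Berthet and Rigollet (2013), and Xie and Huang (2026) for linear functionals in sparse regression. We build on the hidden-direction distributions of Diakonikolas, Kane and Stewart (2017) and on the Continuous Learning With Errors problem of Bruna et al. (2021). That problem has been used to show that certain models are hard to fit (Gupte, Vafa and Vaikuntanathan, 2022; Diakonikolas, Kane and Ren, 2023). Here the regression is correctly specified and least squares fits it at the optimal rate, so the difficulty lies entirely in the second step. We know of no earlier result that derives a first-step rate condition from a worst-case complexity assumption.

Section 2 gives the setting, and Section 3 builds the correction. Section 4 states the main theorems. Section 5 applies them to IOp and the AUC. All proofs are in the appendices.

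## 2. Methodology

### 2.1 Setting

We observe independent and identically distributed (i.i.d.) pairs $W_i=(Y_i,X_i)$, $i=1,\dots,n$, with $X_i\in\mathbb R^d$. We also observe independent draws $X_{n+1},\dots,X_N$ from the distribution $P_X$ of $X_i$. Throughout,
$$
d=\lfloor n^a\rfloor,\qquad N=\lfloor n^b\rfloor,
$$
where $a\in(0,1)$, $b\ge1$ and the margin parameter $\beta\in(0,1]$ are fixed rational numbers. Let $\kappa\ge10$ be a known constant.

**Assumption 1.**

1. $\gamma_0(x)=x'v_0$, with $\mathbb E[\gamma_0(X_i)^2]\le\kappa^2$, $\mathbb E[(Y_i-\gamma_0(X_i))^4\mid X_i]\le\kappa^4$ and $\mathbb E[Y_i]\ge1/\kappa$.
2. For every unit vector $v$, $\mathbb E[(X_i'v)^2]\ge1/\kappa$ and $\mathbb E\exp\{(X_i'v)^2/\kappa^2\}\le2$.
3. $P(|\Delta_0|\le t)\le\kappa t^\beta$ for all $t>0$.

Let $\mathcal P_n$ be the set of distributions satisfying Assumption 1. Part 1 allows heteroskedasticity, and part 2 allows dependent, non-Gaussian regressors. Part 3 is the margin condition of ET in the absence of ties, in which case $\beta$ cannot exceed one. It holds with $\beta=1$ when $\Delta_0$ has a bounded density. Our upper bounds use it only for $t\ge n^{-1/2}$, so they also cover discrete circumstances with rare ties.

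Write $L=\log n$ and
$$
\epsilon_n=\sqrt{d/n},\qquad r_n=d^{1/4}/\sqrt n,\qquad \xi_n=\epsilon_n^{1+3\beta/4}\sqrt{d/N}.
$$
Then (1.2) is $n^{-1/2}+r_n^{1+\beta}+\xi_n$, and (1.3) is $n^{-1/2}+\epsilon_n^{1+\beta}$.

Positive constants $C$ and $c$ depend only on $(\kappa,a,b,\beta)$. Stochastic orders are uniform over $\mathcal P_n$, and $\tilde O$ and $\tilde O_p$ hide a power of $L$.

### 2.2 The DML U-estimator and its bias

Let $m=\lfloor n/L\rfloor$. Split $\{1,\dots,n\}$ into sets $I_0,\dots,I_4$ of sizes $m$, $2m$, $2m$, $m$ and $n-6m$. Add the auxiliary observations to $I_3$, which then has $M\ge N/(2L)$ elements. Since $I_4$ holds almost the whole sample, there is no need to rotate the folds.

Let $\mathbb U$ denote the average over pairs in $I_4$, and let $\bar Y$ be mean income in $I_4$. Let $\hat v$ be the least squares estimator computed on $I_0$, and write $\Delta_v=(X_i-X_j)'v$. The sample-split version of the ET estimator is
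$$
\hat\theta^{D}=\frac{\hat A}{2\bar Y},\qquad \hat A=\mathbb U\big[\operatorname{sgn}(\Delta_{\hat v})(Y_i-Y_j)\big].
$$
It is computable in polynomial time. Let $A^*$ and $\theta^*$ be the oracle versions, with $v_0$ in place of $\hat v$.

For a distribution $Q$ on $\mathbb R^d$, let $\mathbb E_Q$ integrate over two independent draws from $Q$, holding all estimators fixed. Define
$$
g_{1,v}=|\Delta_v|-\operatorname{sgn}(\Delta_{\hat v})\Delta_v,\qquad R_1(Q,v)=\mathbb E_Q[g_{1,v}].
$$
Then
$$
\mathbb E[\hat A\mid I_0]=\mathbb E|\Delta_0|-R_1(P_X,v_0). \tag{2.1}
$$
The bias $R_1(P_X,v_0)\ge0$ comes from pairs that the first step orders incorrectly. It is an excess ranking risk in the sense of Clémençon, Lugosi and Vayatis (2008). The next section estimates it.

## 3. Construction of the Correction Term

The bias depends on two unknowns, $P_X$ and $v_0$. We first replace $P_X$ by a reference distribution. We then remove the effect of estimating $v_0$, one frequency at a time.

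### 3.1 The reference distribution

Set
$$
h=L\epsilon_n,\qquad s_2=L^2r_n,\qquad s_3=hL,\qquad \mathcal B=\{v:|v-\hat v|\le h\}.
$$
Two further kernels measure the frequency of near ties:
$$
g_{j,v}=s_j\exp\{-\Delta_v^2/(2s_j^2)\},\qquad R_j(Q,v)=\mathbb E_Q[g_{j,v}],\qquad j=2,3.
$$
For $j=1,2,3$, let $\hat R_j(v)$ be the average of $g_{j,v}$ over pairs in $I_3$.

Let $\mathcal Q$ be the set of distributions $Q$ with $\int\exp\{(x'v)^2/\kappa^2\}\,dQ\le2$ for all unit $v$. Choose $\hat Q\in\mathcal Q$ to minimize, within $1/n$,
$$
\max_{j\le3}\ \sup_{v\in\mathcal B}\big|R_j(Q,v)-\hat R_j(v)\big|. \tag{3.1}
$$
This is a minimum distance estimator in the spirit of Yatracos (1985). The set $\mathcal Q$ is weakly compact and the criterion is Borel, so the Jankov–von Neumann theorem provides a universally measurable choice.

### 3.2 Unbiased characteristic functions

If $\phi$ is the characteristic function of $X'v$ under $Q$, then
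$$
\mathbb E_Q|\Delta_v|=\frac1\pi\int_{\mathbb R}\frac{1-|\phi(t)|^2}{t^2}\,dt. \tag{3.2}
$$
We estimate $\phi$ without bias. Let $\hat\Sigma$ be the second-moment matrix of the regressors in $I_3$, and put $\zeta_i=\hat\Sigma^{-1}X_i(Y_i-X_i'\hat v)$. For $l=1,2$, draw an independent $\nu_l\sim\text{Poisson}(m)$, and let $J_l$ consist of the first $\nu_l$ elements of $I_l$. With $\mathrm i=\sqrt{-1}$, define
$$
\hat\phi_l(t)=\int e^{\mathrm itx'\hat v}\prod_{i\in J_l}\Big(1+\frac{\mathrm it\,x'\zeta_i}m\Big)\,d\hat Q(x),\qquad \tilde v_l=\hat v+\frac1m\sum_{i\in J_l}\zeta_i. \tag{3.3}
$$

The product is the Poisson estimator of an exponential (see Beskos et al., 2006). Expanding it gives statistics of every order, of the kind used at finite order by Lee et al. (2023) and Chernozhukov and Shi (2026). Estimating an absolute value through unbiased estimates of trigonometric functions goes back to Lepski, Nemirovski and Spokoiny (1999).

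Let $T=1/s_2$ and $\lambda=\mathbb E_{\hat Q}[\operatorname{sgn}(\Delta_{\hat v})(X_i-X_j)]$. The correction is
$$
\hat R=\frac1\pi\int_{-T}^T\frac{1-\operatorname{Re}\{\hat\phi_1(t)\overline{\hat\phi_2(t)}\}}{t^2}\,dt+\frac2{\pi T}-\frac{\lambda'(\tilde v_1+\tilde v_2)}2. \tag{3.4}
$$
We set $\hat R=0$ if $\hat\Sigma$ is singular or some $\nu_l$ exceeds $2m$.

**Algorithm 1 (Corrected DML U-estimator).**

1. Compute $\hat v$ on $I_0$.
2. Compute $\hat\Sigma$ and $\hat Q$ on $I_3$.
3. Compute $\hat R$ from $I_1$ and $I_2$ by (3.3)–(3.4).
4. Return $\hat\theta=(\hat A+\hat R)/(2\bar Y)$.

**Remark 3.1.** The variance of (3.3) involves $\exp(t^2x'\Omega\tilde x/m)$, where $\Omega=\mathbb E[\zeta_i\zeta_i']$ and $x,\tilde x$ are drawn from the reference distribution. Under the empirical distribution the two draws coincide with probability $1/M$, and then $x'\Omega\tilde x$ can be of order $d$. This would limit $t$ to about $1/\epsilon_n$. Under any $Q\in\mathcal Q$ the inner product is of order $\sqrt d$, so frequencies up to about $1/r_n$ become usable. This is the purpose of (3.1).

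## 4. Asymptotic Theory

### 4.1 Statistical limits

**Theorem 1.** *Under Assumption 1, $\theta^*=\theta_0+O_p(n^{-1/2})$, and*
$$
\hat\theta^{D}=\theta^*+\tilde O_p(\epsilon_n^{1+\beta})+o_p(n^{-1/2}),\qquad
\hat\theta=\theta^*+\tilde O_p(r_n^{1+\beta}+\xi_n)+o_p(n^{-1/2}).
$$

The first expansion is essentially the ET bound with large $q$. In the second, the rate $\epsilon_n$ at which the regression can be estimated is replaced by the rate $r_n$ at which a signal can be detected (Ingster, Tsybakov and Verzelen, 2010).

The term $\xi_n$ is the cost of not knowing $P_X$. Its exponent reflects the pairwise form of the margin condition, which allows an interval of length $t$ to carry mass $t^{\beta/2}$. The next theorem shows that every term is needed.

**Theorem 2.** *There is $c>0$ such that, for all large $n$, every estimator $\check\theta$ satisfies*
$$
\sup_{P\in\mathcal P_n}P\Big(|\check\theta-\theta_0|\ge c\big(n^{-1/2}+r_n^{1+\beta}+L^{-3/2}\xi_n\big)\Big)>\frac13.
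$$

### 4.2 Computational limits

A *polynomial-time estimator* is a randomized algorithm that reads polynomially many binary digits of the data and stops in time polynomial in $n$.

In the approximate shortest vector problem, GapSVP, the input is a basis of a lattice in $\mathbb R^k$. The task is to decide whether the shortest nonzero lattice vector has length at most one or longer than a given approximation factor.

**Assumption 2.** No polynomial-time quantum algorithm solves GapSVP on all inputs with an approximation factor polynomial in $k$.

This is the standard worst-case assumption of lattice cryptography.

**Theorem 3.** *Let Assumption 2 hold and fix $\eta>0$. No polynomial-time estimator $\check\theta$ satisfies*
$$
\inf_{P\in\mathcal P_n}P\big(|\check\theta-\theta_0|\le n^{-\eta}\epsilon_n^{1+\beta}\big)\ge\frac23\quad\text{for all large }n.
$$
*This remains true if the regression errors are known to be standard normal and independent of the regressors.*

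Together, Theorems 1–3 identify the best exponent with and without a constraint on running time. Theorem 3 holds for every $b$. It also applies to confidence intervals, since the midpoint of a short interval with uniform coverage is an accurate estimator.

**Remark 4.1.** The proof hides an oscillation in the density of the regressors along the direction of $v_0$. The oscillation moves $\theta_0$ by almost $\epsilon_n^{1+\beta}$. The outcomes reveal that direction only up to a constant angle, which is too coarse to locate the oscillation. Detecting it is then as hard as a lattice problem.

**Remark 4.2 (Scope).** Algorithm 1 shows what information the data contain. By Theorem 3 it cannot have a polynomial-time implementation in the range where it improves on DML. Both lower bounds are worst-case statements over $\mathcal P_n$. Feasible improvements may exist under further restrictions, such as Gaussian regressors. We do not determine the logarithmic factors.

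## 5. Applications

### 5.1 Inequality of Opportunity

Let $\psi_{ij}=\theta_0(Y_i+Y_j)-\operatorname{sgn}(\Delta_0)(Y_i-Y_j)$ be the orthogonal moment of ET. Their asymptotic variance is
$$
V=\operatorname{Var}(\mathbb E[\psi_{ij}\mid W_i])/\mathbb E[Y_i]^2.
$$
Let $\hat\psi_{ij}$ replace $(\theta_0,v_0)$ by $(\hat\theta^D,\hat v)$. Let $\hat\chi_i$ be its average over $j\in I_4\setminus\{i\}$, and put $\hat V=\bar Y^{-2}|I_4|^{-1}\sum_{i\in I_4}\hat\chi_i^2$. Define
$$
a_{\rm poly}=\frac\beta{1+\beta},\qquad a_{\rm stat}=\min\Big\{\frac{2\beta}{1+\beta},\ \frac{4b+3\beta}{8+3\beta}\Big\}>a_{\rm poly}.
$$

**Corollary 1.** *Consider sequences of distributions in $\mathcal P_n$. For the limit statements, let $V$ be bounded away from zero.*

1. *If $a<a_{\rm stat}$, then $\sqrt{n/\hat V}\,(\hat\theta-\theta_0)\to_d\mathcal N(0,1)$. If $a>a_{\rm stat}$, no estimator is uniformly root-$n$ consistent.*
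2. *If $a<a_{\rm poly}$, the same limit holds for $\hat\theta^D$. If $a>a_{\rm poly}$ and Assumption 2 holds, no polynomial-time estimator is uniformly root-$n$ consistent.*

Table 1 gives the thresholds in the leading case.

**Table 1.** Thresholds for root-$n$ inference when $\beta=1$.

| Procedure | Number of regressors | First-step rate |
|---|---|---|
| DML, sufficient $L_2$ condition of ET | $n^{1/4}$ | $n^{-3/8}$ |
| Best polynomial-time estimator, any $b$ | $n^{1/2}$ | $n^{-1/4}$ |
| Best estimator, $N=n$ | $n^{7/11}$ | $n^{-2/11}$ |
| Best estimator, $N=n^2$ | $n^{a}$ for any $a<1$ | any polynomial rate |

### 5.2 The AUC

For binary $Y_i$ with mean $p_0$, ET show that the AUC of $\gamma_0$ equals $1/2+\mathbb E|\Delta_0|/\{4p_0(1-p_0)\}$. Let $\mathcal P_n^{AUC}$ contain the probit models $\gamma_0(x)=\Phi(x'v_0)$ with $|v_0|\le\kappa$ and $p_0=1/2$ that satisfy parts 2 and 3 of Assumption 1.

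**Corollary 2.** *Under Assumption 2, the impossibility statement of Theorem 3 holds for the AUC over $\mathcal P_n^{AUC}$.*

For any first step with $|\hat v-v_0|=O_p(\epsilon_n)$, the ET bias bound with large $q$ gives an exponent arbitrarily close to $1+\beta$. No feasible bias correction can therefore improve the exponent of their AUC estimator on this class.

## Appendices

Throughout, $n$ is large. A quantity is *negligible* if it is uniformly $O(n^{-K})$ for every $K$.

### A. Proof of Theorem 1

We use two known inequalities.

**(F1)** Take $M\ge d$ i.i.d. vectors in $\mathbb R^d$ whose unit linear combinations have bounded sub-Gaussian norm. With probability at least $1-2e^{-d}$, their second-moment matrix is within $C\sqrt{d/M}$ of its mean in operator norm (Vershynin, 2012, Remark 5.40).

**(F2)** Consider a second-order U-statistic on $M$ observations, with kernel bounded by $B$ and with first Hoeffding projection of variance at most $\sigma^2$. It differs from its mean by more than $C(\sigma\sqrt{y/M}+By/M)$ with probability at most $4e^{-y}$ (Arcones, 1995).

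Let $\Sigma=\mathbb E[X_iX_i']$. Conditionally on $I_0$ and $I_3$, define $\bar v=\hat v+\mathbb E[\zeta_i]$ and $\Omega=\mathbb E[\zeta_i\zeta_i']$ for $i\in I_1$.

**Lemma A.1.** *With probability approaching one, $|\hat v-v_0|\le h/2$, $|\bar v-v_0|\le h\sqrt{d/M}$ and $\|\Omega\|\le C$. In particular, $v_0,\bar v\in\mathcal B$.*

*Proof.* By (F1), the second-moment matrices of $I_0$ and $I_3$ have bounded inverses with probability approaching one. The average of $X_i(Y_i-X_i'v_0)$ over $I_0$ has expected squared norm at most $Cd/m$. Hence $|\hat v-v_0|=O_p(\sqrt{d/m})=o_p(h)$.

The second claim follows from (F1) and the identity $\bar v-v_0=(\hat\Sigma^{-1}\Sigma-I)(v_0-\hat v)$. The third follows from Cauchy–Schwarz, because $Y_i-X_i'\hat v$ and unit linear combinations of $X_i$ have bounded fourth moments. ∎

**Lemma A.2.** *Condition on $I_0$, suppose $v_0\in\mathcal B$, and let $q_n=\kappa(6hL^2)^\beta=\tilde O(\epsilon_n^\beta)$. Then, up to negligible terms:*

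1. *$P(\operatorname{sgn}\Delta_{\hat v}\ne\operatorname{sgn}\Delta_0)\le q_n$ and $R_1(P_X,v_0)\le4hLq_n$. For $j=2,3$, $R_j(P_X,v_0)\le Cs_j^{1+\beta}$.*
2. *$|R_j(P_X,v)-R_j(P_X,v_0)|\le2Lq_n|v-v_0|$ for $v\in\mathcal B$ and $j\le3$.*
3. *$\max_{j\le3}\sup_{v\in\mathcal B}|\hat R_j(v)-R_j(P_X,v)|=\tilde O_p(\xi_n)$.*

*Proof.* For $v\in\mathcal B$, put
$$
D_v(x)=|x'(v-\hat v)|+|x'(v-v_0)|.
$$
Call $x$ *good for $v$* if $D_v(x)\le hL$, and let $\bar D_v=D_v1\{D_v>hL\}$. The variable $D_v(X_i)/h$ has bounded sub-Gaussian norm. Hence the probability of not being good, $\mathbb E[\bar D_v]$ and $\mathbb E[e^{\bar D_v/h}]-1$ are all negligible.

If $\Delta_v$ and $\Delta_{\hat v}$ have different signs, then $|\Delta_v|\le|\Delta_v-\Delta_{\hat v}|$. For a pair of good points this gives $|\Delta_0|\le2hL$ and $g_{1,v}\le4hL$. If the signs agree, $g_{1,v}=0$. Also, a good pair with $|\Delta_0|>3hL^2$ has $|\Delta_v|\ge hL^2\ge Ls_j$ for $j=2,3$. Therefore, for $j\le3$,
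$$
0\le g_{j,v}\le
\begin{cases}
4hL\big(1\{|\Delta_0|\le3hL^2\}+e^{-L^2/2}\big)&\text{if both points are good},\\[2pt]
4\big(\bar D_v(x)+\bar D_v(\tilde x)\big)&\text{for any other pair }(x,\tilde x).
\end{cases}\tag{A.1}
$$

*Part 1.* Taking $v=v_0$ in the preceding argument gives the first two bounds. The last follows from
$$
\mathbb E\,e^{-\Delta_0^2/(2s^2)}\le\sum_{i\ge0}e^{-i^2/2}P\big(|\Delta_0|\le(i+1)s\big)\le Cs^\beta .
$$

*Part 2.* Each kernel is 2-Lipschitz in $\Delta_v$. Outside an event of negligible probability, both points are good for $v$ and for $v_0$, and $|\Delta_v-\Delta_0|\le L|v-v_0|$. There, by (A.1), the two kernels differ by at most $2L|v-v_0|\,1\{|\Delta_0|\le3hL^2\}$ plus a negligible term. The exceptional event contributes a negligible amount by Cauchy–Schwarz.

*Part 3.* Fix $v$ and split $g_{j,v}$ into its part on good pairs and the rest. Let
$$
p(x)=P\big(|\gamma_0(x)-\gamma_0(X_i)|\le3hL^2\big).
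$$
Two independent draws that both fall in this window are within $6hL^2$ of each other, so $p(x)^2\le q_n$ for every $x$. Since also $\mathbb E[p(X_i)]\le q_n$, we obtain
$$
\mathbb E[p(X_i)^2]\le q_n^{3/2}.
$$
Thus (F2) applies to the good part with $B=ChL$ and $\sigma=ChLq_n^{3/4}$.

The U-statistic of the remaining part is nonnegative, has negligible mean, and is at most $8M^{-1}\sum_{i\in I_3}\bar D_v(X_i)$. Since $M$ is polynomial in $n$, we have $\mathbb E\exp\{\sum_{i\in I_3}\bar D_v(X_i)/h\}\le2$. Hence, with probability at least $1-6e^{-y}$,
$$
|\hat R_j(v)-R_j(P_X,v)|\le ChL\big(q_n^{3/4}\sqrt{y/M}+y/M\big)+\text{negligible}.
$$

Apply this on an $n^{-b-2}$-net of $\mathcal B$. The net has at most $e^{C_1dL}$ points, and we take $y=2C_1dL$. Because $\sqrt{d/N}\le\epsilon_n\le\epsilon_n^{3\beta/4}$, the resulting bound is $\tilde O(\xi_n)$. Both $\hat R_j$ and $R_j(P_X,\cdot)$ have Lipschitz constants $O_p(\sqrt d)$, so passing from the net to $\mathcal B$ costs $o_p(n^{-b-1})=o_p(\xi_n)$. ∎

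The event $\nu_l>2m$ has negligible probability. We may therefore analyze $\hat R$ as if $I_1$ and $I_2$ were infinite sequences.

**Lemma A.3.** *Condition on $I_0$ and $I_3$, suppose the conclusions of Lemma A.1 hold, and write $Q=\hat Q$. Then, up to a negligible term,*
$$
\mathbb E\big|\hat R-R_1(Q,\bar v)\big|\le CR_2(Q,\bar v)+\frac C{\sqrt m}\Big(\frac{R_3(Q,\bar v)}{s_3}+\frac1{\sqrt d}\Big)^{1/2}.
$$

*Proof.* Let $X,\tilde X$ be independent draws from $Q$. Put
$$
\Delta=(X-\tilde X)'\bar v,\qquad H=X'\Omega\tilde X/m,\qquad \phi(t)=\mathbb E_Q[e^{\mathrm itX'\bar v}].
$$
The vector $z_l=\tilde v_l-\bar v$ has mean zero and variance $\Omega/m$. Define the error in (3.3) and its linear part by
$$
\delta_l=\hat\phi_l-\phi,\qquad \dot\delta_l(t)=\mathrm it\,\mathbb E_Q[e^{\mathrm itX'\bar v}X']\,z_l.
$$

*Step 1: second moments.* Let $(A_i,B_i)$ be i.i.d. with $A_1$, $B_1$ and $A_1B_1$ integrable, and let $\nu\sim\text{Poisson}(m)$ be independent of them. Conditioning on $\nu$ gives
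$$
\mathbb E\prod_{i\le\nu}(1+A_i)=e^{m\mathbb EA_1},\qquad
\mathbb E\Big[\prod_{i\le\nu}(1+A_i)\Big(\sum_{i\le\nu}B_i-m\mathbb EB_1\Big)\Big]=m\,\mathbb E[A_1B_1]\,e^{m\mathbb EA_1}.
$$
The first identity shows that $\mathbb E\delta_l(t)=0$. Applied to one product in (3.3) times the conjugate of another, it also gives $\mathbb E|\hat\phi_l(t)|^2=\mathbb E_Q[e^{\mathrm it\Delta+t^2H}]$. The second identity gives
$$
\mathbb E\big[\delta_l(t)\overline{\dot\delta_l(t)}\big]=t^2\,\mathbb E_Q[e^{\mathrm it\Delta}H]=\mathbb E|\dot\delta_l(t)|^2.
$$
With $a_j(t)=\mathbb E_Q[e^{\mathrm it\Delta}H^j]$, it follows that for $|t|\le T$,
$$
\mathbb E|\delta_l(t)|^2=\sum_{j\ge1}\frac{t^{2j}}{j!}a_j(t),\qquad
\mathbb E|\delta_l(t)-\dot\delta_l(t)|^2=\sum_{j\ge2}\frac{t^{2j}}{j!}a_j(t). \tag{A.2}
$$

To justify the interchanges, note that the expected product of the moduli of the integrands at $x$ and $\tilde x$ is at most
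$$
\exp\{CT(|x|+|\tilde x|)+CT^2|x||\tilde x|/m\}.
$$
This is integrable, because $T^2/m\to0$ and $\int e^{|x|^2/(4\kappa^2)}dQ<\infty$. The latter follows by bounding $|x|$ by twice the maximum of $|x'v|$ over a finite net of the sphere.

*Step 2: integration over frequencies.* Each $H^j$ is a positive semidefinite kernel, so $a_j\ge0$. For every $u>0$, therefore,
$$
\int_{-u}^ua_j(t)\,dt\le e^{1/2}\int_{\mathbb R}e^{-t^2/(2u^2)}a_j(t)\,dt\le Cu\,\mathbb E_Q\big[e^{-u^2\Delta^2/2}|H|^j\big].
$$
Let $\Xi=\mathbb E_Q\exp(-T^2\Delta^2/2+T^2|H|)$. Since $a_0=|\phi|^2$, we have $\int_{-u}^u|\phi|^2\le Cu\,\Xi$ for all $u\ge T$. Summing over dyadic intervals, and using (A.2), gives
$$
\int_{|t|>T}\frac{|\phi|^2}{t^2}\le\frac{C\Xi}T,\qquad
\int_{-T}^T\frac{\mathbb E|\delta_l|^2}{t^2}\le\frac{C\Xi}T,\qquad
\int_{-T}^T\frac{\mathbb E|\delta_l-\dot\delta_l|^2}{t^4}\le\frac{C\Xi}{T^3}. \tag{A.3}
$$

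By sub-Gaussianity, first in $X$ and then in $\tilde X$, the $L_p$ norm of $X'\Omega\tilde X$ is at most $Cp\sqrt d$ for $p\ge2$. Since $T^2\sqrt d/m\le2L^{-3}$, we get $\mathbb E_Q\exp(cL^3T^2|H|)\le2$. The event $T^2|H|>1$ therefore makes a negligible contribution to $\Xi$, and
$$
\Xi/T\le e\,R_2(Q,\bar v)+\text{negligible}. \tag{A.4}
$$

*Step 3: nonlinear terms.* By (3.2) and (3.4),
$$
\hat R-R_1(Q,\bar v)=\frac1\pi\int_{|t|>T}\frac{|\phi|^2}{t^2}
-\frac1\pi\int_{-T}^T\frac{\operatorname{Re}\{(\delta_1+\delta_2)\bar\phi+\delta_1\bar\delta_2\}}{t^2}
-\frac{\lambda'(z_1+z_2)}2 .
$$
By (A.3), the tail integral and the term in $\delta_1\bar\delta_2$ have expected absolute value at most $C\Xi/T$. Replacing $\delta_l\bar\phi$ by $\dot\delta_l\bar\phi$ costs at most
$$
\Big(\int_{-T}^T\frac{\mathbb E|\delta_l-\dot\delta_l|^2}{t^4}\Big)^{1/2}\Big(\int_{-T}^T|\phi|^2\Big)^{1/2}\le\frac{C\Xi}T .
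$$
All of these are controlled by (A.4).

*Step 4: linear terms.* Let $\Psi(y)=\pi^{-1}\int_{-T}^Tt^{-1}\sin(ty)\,dt$. This function is odd and bounded, and $|\Psi(y)-\operatorname{sgn}y|\le C/(T|y|)$. We have
$$
-\frac1\pi\int_{-T}^T\frac{\operatorname{Re}(\dot\delta_l\bar\phi)}{t^2}=\mathbb E_Q[\Psi(\Delta)X]'z_l=\tfrac12\,\mathbb E_Q[\Psi(\Delta)(X-\tilde X)]'z_l .
$$
The remaining terms thus equal $w'(z_1+z_2)/2$, where
$$
w=\mathbb E_Q\big[(\Psi(\Delta)-\operatorname{sgn}\Delta_{\hat v})(X-\tilde X)\big].
$$
Their variance is at most $C|w|^2/m$, and $|w|^2\le C\,\mathbb E_Q[(\Psi(\Delta)-\operatorname{sgn}\Delta_{\hat v})^2]$.

Since $\bar v\in\mathcal B$, the event $|\Delta-\Delta_{\hat v}|>s_3$ has negligible probability. The event $|\Delta|\le s_3$ has probability at most $e^{1/2}R_3(Q,\bar v)/s_3$. Outside these two events,
$$
|\Psi(\Delta)-\operatorname{sgn}\Delta_{\hat v}|\le Cs_2/s_3=Cd^{-1/4}.
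$$
This gives the second term in the lemma. ∎

**Proof of Theorem 1.** Given $I_0$, the difference $\hat A-A^*$ is a U-statistic, and by (2.1) its mean is $-R_1(P_X,v_0)$. Its kernel has second moment $o(1)$, by Lemma A.2(1), Cauchy–Schwarz and $\mathbb E[Y_i^4]\le C$. Hence
$$
\hat A=A^*-R_1(P_X,v_0)+o_p(n^{-1/2}). \tag{A.5}
$$
Both $A^*$ and $\bar Y$ are within $O_p(n^{-1/2})$ of their means, and $\mathbb E[Y_i]\ge1/\kappa$. With Lemma A.2(1), this proves the claims for $\theta^*$ and $\hat\theta^D$.

Since $P_X\in\mathcal Q$, the definition of $\hat Q$ and Lemma A.2(3) give
$$
\max_{j\le3}\sup_{v\in\mathcal B}|R_j(\hat Q,v)-R_j(P_X,v)|\le\tilde O_p(\xi_n)+1/n .
$$
Lemmas A.1 and A.2(2) then yield $R_j(\hat Q,\bar v)=R_j(P_X,v_0)+\tilde O_p(\xi_n+1/n)$.

Now use $1/n\le r_n^{1+\beta}\le\epsilon_n^{1+\beta}$ and $\xi_n\le\epsilon_n^{1+\beta}$. By Lemma A.2(1),
$$
R_2(\hat Q,\bar v)=\tilde O_p(r_n^{1+\beta}+\xi_n),\qquad R_3(\hat Q,\bar v)/s_3=\tilde O_p(\epsilon_n^\beta).
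$$
Lemma A.3 and the conditional Markov inequality give
$$
\hat R=R_1(P_X,v_0)+\tilde O_p(r_n^{1+\beta}+\xi_n)+o_p(n^{-1/2}).
$$
Adding this to (A.5) completes the proof. ∎

### B. Proofs of Theorems 2 and 3

Let $p=d-2$ and $X=(1,V,Z')'$, with $V\in\mathbb R$ and $Z\in\mathbb R^p$. In this appendix $V$ denotes a regressor. Let $\varphi$ be the standard normal density on $\mathbb R^p$.

#### B.1 A family with a hidden oscillation

Fix $\tau\in(0,1]$ and $\omega\ge1$, and put $s=\tau/\omega$ and $\alpha=s^{\beta/2}/4$. For a unit vector $u$ and $\delta\in[0,1]$, let
$$
f_{u,\delta}(z)=\varphi(z)\,\frac{1+\delta\cos(\omega u'z)}{1+\delta e^{-\omega^2/2}}
=\varphi(z)\big\{1+\bar\delta\,(\cos(\omega u'z)-e^{-\omega^2/2})\big\},
$$
where $\bar\delta=\delta/(1+\delta e^{-\omega^2/2})\in[\delta/2,\delta]$. Under $P_{u,\delta}$, each individual has one of three types:

- With probability $\alpha$, $V\sim\mathcal N(0,s^2)$ and $Z=0$.
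- With probability $\alpha$, $V=0$ and $Z\sim f_{u,\delta}$.
- With probability $1-2\alpha$, $(V,Z)$ is standard normal.

The outcome is $Y=1+V+\tau u'Z+U$, with an independent standard normal error $U$.

**Lemma B.1.** *Each $P_{u,\delta}$ belongs to $\mathcal P_n$. Its IOp $\theta(\delta)$ does not depend on $u$, and*
$$
\theta(0)-\theta(\delta)\ge c\,\delta\,\tau^{1+\beta}\omega^{-3}.
$$

*Proof.* By symmetry, $\mathbb E[Y]=1$. The moment bounds follow from $f_{u,\delta}\le2\varphi$ and $\alpha\le1/4$. The third type gives $\Sigma\succeq I/2$.

Given the type, the density of $\gamma_0(X)$ is at most $1/s$ for the first two types and at most $1$ for the third. Hence, for $t\le1$,
$$
P(|\Delta_0|\le t)\le4\alpha^2\min(1,2t/s)+2t\le3t^\beta .
$$

The characteristic function of $V+\tau u'Z$ is $\phi_\delta(t)=\phi_0(t)+\alpha\bar\delta\,\Lambda(\tau t)$. Here $\phi_0(t)\ge\alpha e^{-s^2t^2/2}$, and
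$$
\Lambda(y)=e^{-(\omega^2+y^2)/2}(\cosh\omega y-1)=\tfrac12e^{-(\omega-y)^2/2}(1-e^{-\omega y})^2\ge0 .
$$
Thus $\phi_\delta\ge\phi_0\ge0$ everywhere. On the interval $\mathcal I=[\omega/\tau,(\omega+1)/\tau]$,
$$
\phi_0\ge c\alpha,\qquad \phi_\delta-\phi_0\ge c\alpha\delta,\qquad t\le2\omega/\tau. \tag{B.1}
$$
By (3.2), $\theta(0)-\theta(\delta)=(2\pi)^{-1}\int(\phi_\delta^2-\phi_0^2)\,t^{-2}dt$. Restricting the integral to $\mathcal I$ gives the lower bound $c\alpha^2\delta\tau/\omega^2$, which is at least $c\delta\tau^{1+\beta}\omega^{-3}$. ∎

#### B.2 Simulating the outcomes

Let $\mathbf Z$ be the $n\times p$ matrix with rows $Z_1',\dots,Z_n'$. By (F1), there is an absolute constant $C_0$ such that $\|\mathbf Z\|\le C_0\sqrt n$ with probability approaching one, uniformly over the family. From now on, set
$$
\sigma^2=9/p,\qquad \tau=1/(2C_0\sigma\sqrt n),
$$
so that $\tau$ is of exact order $\epsilon_n$.

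Define an experiment $\mathcal E_\delta$ that contains no outcomes.

1. Draw $u$ uniformly on the unit sphere.
2. Let $\tilde u=u+\sigma\mathbf e$, with $\mathbf e$ standard normal, and let $u_\parallel$ be the projection of $u$ on the line through $\tilde u$.
3. Given $u$, and independently of $\mathbf e$, draw $X_1,\dots,X_N$ as under $P_{u,\delta}$.

The observer sees $S=(\tilde u,u_\parallel)$ and $X_1,\dots,X_N$.

By the law of large numbers, $|u_\parallel|^2\to_p1/10$. By rotation invariance, conditionally on $S$,
$$
u=u_\parallel+(1-|u_\parallel|^2)^{1/2}u_\perp,\qquad u_\perp\text{ uniform on the unit sphere of }\tilde u^\perp. \tag{B.2}
$$

The *advantage* of a test is the difference between its rejection probabilities under two hypotheses.

**Lemma B.2.** *Let $0<\Gamma\le\theta(0)-\theta(\delta)$. Suppose an estimator has error less than $\Gamma/2$ with probability at least $2/3$ under $P_{u,0}$ and under $P_{u,\delta}$, for every $u$. Then some test of $\mathcal E_0$ against $\mathcal E_\delta$ has advantage at least $1/3-o(1)$. Given $\Gamma$, the test runs in polynomial time if the estimator does.*

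*Proof.* When $\|\mathbf Z\|\le C_0\sqrt n$, draw a standard normal $\mathbf e_1\in\mathbb R^n$ and generate
$$
\mathbf Y=\mathbf 1+\mathbf V+\tau\mathbf Z\tilde u+(I-\tau^2\sigma^2\mathbf Z\mathbf Z')^{1/2}\mathbf e_1 .
$$
Conditionally on $u$ and the regressors, the vector
$$
\tau\sigma\mathbf Z\mathbf e+(I-\tau^2\sigma^2\mathbf Z\mathbf Z')^{1/2}\mathbf e_1
$$
is $\mathcal N(0,I)$. So, given $u$, the generated data are within total variation $o(1)$ of a sample from $P_{u,\delta}$.

Apply the estimator and reject if it is at least $\Gamma/2$ away from $\theta(0)$. The value $\theta(0)$ has a closed form, because $\Delta_0$ is then a mixture of centered normals. The rejection probability is at most $1/3+o(1)$ under $\mathcal E_0$ and at least $2/3-o(1)$ under $\mathcal E_\delta$. ∎

A similar splitting of Gaussian noise is used in cryptography by Brakerski and Döttling (2020).

#### B.3 Proof of Theorem 2

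It suffices to treat the three terms separately. In each case we give two hypotheses with separated values of $\theta_0$ and total variation distance bounded away from $1/3$ from below.

*The term $n^{-1/2}$.* Let $(V,Z)$ be standard normal and $Y=1+(1+t)V+U$, with $t\in\{0,c_1/\sqrt n\}$. The Kullback–Leibler divergence is $c_1^2/2$, and $\theta_0=(1+t)/\sqrt\pi$. Take $c_1$ small.

*The term $r_n^{1+\beta}$.* Let $V$ be $\mathcal N(0,r_n^2)$ with probability $r_n^{\beta/2}/2$, and $\mathcal N(0,1)$ otherwise. Let $Z$ be standard normal and independent of $V$, and put
$$
Y=1+V+\varsigma u'Z+(1-\varsigma^2)^{1/2}U .
$$
Compare $\varsigma=0$ with $\varsigma=c_1r_n$ and $u$ uniform. Assumption 1 is checked as in Lemma B.1.

The characteristic function of $V$ is at least $cr_n^{\beta/2}$ on $|t|\le1/r_n$. By (3.2), the two values of $\theta_0$ differ by at least
$$
c\,r_n^\beta\int_0^{1/r_n}\frac{1-e^{-\varsigma^2t^2}}{t^2}\,dt\ge c\,c_1^2\,r_n^{1+\beta}.
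$$
The auxiliary data have the same distribution under both hypotheses. By Mehler's formula, the one-observation likelihood ratios for directions $u$ and $u^*$ have inner product $(1-\varsigma^2u'u^*)^{-1}$. Hence, with $u$ and $u^*$ independent,
$$
1+\chi^2=\mathbb E(1-\varsigma^2u'u^*)^{-n}\le\mathbb E\exp\big(2c_1^2\sqrt d\,|u'u^*|\big).
$$
Since $\sqrt d\,u'u^*$ is uniformly sub-Gaussian, the right side is arbitrarily close to one for small $c_1$.

*The term $L^{-3/2}\xi_n$.* Use the family of Section B.1 with
$$
\omega^2=4L,\qquad \delta^2=p/(64N\alpha).
$$
Then $\delta\to0$. Since $\alpha\le\tau^{\beta/2}$, Lemma B.1 gives
$$
\theta(0)-\theta(\delta)\ge c\sqrt{d/N}\,\tau^{1+3\beta/4}L^{-3/2}\ge cL^{-3/2}\xi_n .
$$
By Lemma B.2, it remains to show that the total variation distance between $\mathcal E_0$ and $\mathcal E_\delta$ tends to zero.

The variable $S$ has the same law in both experiments, and under $\mathcal E_0$ it is independent of the regressors. Condition on a value of $S$ with $|u_\parallel|^2\le1/4$. Let $u,u^*$ be independent draws from (B.2), and put $\rho=u'u^*$. The conditional chi-squared divergence satisfies
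$$
1+\chi^2=\mathbb E\big[1+\alpha\bar\delta^2e^{-\omega^2}(\cosh(\omega^2\rho)-1)\big]^N
\le\mathbb E\exp\Big(\frac p{64}\,e^{-\omega^2(1-|\rho|)}\Big).
$$
We have $|\rho|\le1/4+|u_\perp'u_\perp^*|$. The usual bound on spherical caps gives $P(|\rho|>1/2)\le2e^{-(p-1)/32}$. Consequently,
$$
1+\chi^2\le\exp\{p/(64n^2)\}+2\exp\{p/64-(p-1)/32\}\to1 .\qquad∎
$$

#### B.4 Proof of Theorem 3

In the Continuous Learning With Errors (CLWE) problem, a direction $w$ is drawn once, uniformly on the unit sphere of $\mathbb R^k$. An algorithm receives polynomially many i.i.d. pairs $(z,\vartheta)$ with $z\sim\mathcal N(0,I_k)$. With $\omega_0=6\sqrt k$, it must distinguish two cases:

- **Null:** $\vartheta$ is uniform on $[0,2\pi)$ and independent of $z$.
- **Alternative:** $\vartheta=\omega_0w'z+e \pmod{2\pi}$, with independent $e\sim\mathcal N(0,1)$.

**(F3)** (Bruna et al., 2021, Theorem 1.1 and Section 3.) A polynomial-time algorithm with constant advantage for this problem yields a polynomial-time quantum algorithm for GapSVP with a polynomial approximation factor.

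Their theorem requires a frequency of at least $2\sqrt k$, a noise width in $(0,1)$, and a polynomially bounded ratio of the two. In their normalization our frequency is $6\sqrt{k/(2\pi)}$ and our noise width is $1/\sqrt{2\pi}$, so these conditions hold.

Suppose that an estimator as in Theorem 3 exists. Fix an integer $K>\max(2/\eta,2/a)$. Given $k$, set
$$
n=k^K,\qquad \omega=2\omega_0,\qquad \delta=e^{-1/2}.
$$
For large $k$ we have $p\ge k+2$. By Lemma B.1,
$$
\theta(0)-\theta(\delta)\ge c\,\epsilon_n^{1+\beta}k^{-3/2}\ge3n^{-\eta}\epsilon_n^{1+\beta}.
$$
Lemma B.2, with $\Gamma=3n^{-\eta}\epsilon_n^{1+\beta}$, provides a polynomial-time test of $\mathcal E_0$ against $\mathcal E_\delta$ with advantage at least $1/3-o(1)$. We now transform the two CLWE cases into these two experiments.

*Step 1: choose the side information first.* Draw $S=(\tilde u,u_\parallel)$ from its marginal law, independently of the CLWE data. Stop if $|u_\parallel|^2>1/4$, which has probability $o(1)$. Define $\omega_1\ge0$ by
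$$
\omega_0^2+\omega_1^2=\omega^2(1-|u_\parallel|^2).
$$
Draw a uniformly random orthonormal family of $k+1$ vectors in $\tilde u^\perp$. Let the $p\times k$ matrix $O$ hold the first $k$ of them, and let $o$ be the last. Put
$$
u=u_\parallel+(\omega_0Ow+\omega_1o)/\omega .
$$
The algorithm does not know $u$. For every $w$, however, $\omega_0Ow+\omega_1o$ is uniform on the sphere of radius $\omega(1-|u_\parallel|^2)^{1/2}$ in $\tilde u^\perp$. By (B.2), the pair $(S,u)$ has the joint law required in Section B.2.

*Step 2: embed the samples.* For each CLWE pair, draw a fresh standard normal $\mathbf e_2\in\mathbb R^p$ and compute
$$
Z=Oz+(I-OO')\mathbf e_2,\qquad \tilde\vartheta=\vartheta+(\omega u_\parallel+\omega_1o)'Z\pmod{2\pi}.
$$
Conditionally on $(S,O,o,w)$, the vector $Z$ is standard normal and $O'Z=z$. Under the null, $\tilde\vartheta$ is uniform and independent of $Z$. Under the alternative, $\tilde\vartheta=\omega u'Z+e\pmod{2\pi}$.

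*Step 3: rejection sampling.* This step adapts a device of Bruna et al. (2021). Keep $Z$ with probability $(1+\cos\tilde\vartheta)/2$.

Under the null, the retained vectors have density $\varphi=f_{u,0}$. Under the alternative they have density $f_{u,\delta}$, because
$$
\mathbb E[\cos\tilde\vartheta\mid Z]=e^{-1/2}\cos(\omega u'Z).
$$
In both cases the acceptance probability is at least $1/2$. So $3N$ CLWE pairs give at least $N$ retained vectors with probability $1-o(1)$.

*Step 4: assemble the regressors.* Draw $N$ independent types. Use retained vectors for the second type, and simulate the other two types directly. Conditionally on $(S,O,o,w)$, the resulting regressors are i.i.d. with a law that depends only on $u$. Up to total variation $o(1)$, the output $(S,X_1,\dots,X_N)$ therefore follows $\mathcal E_0$ under the null and $\mathcal E_\delta$ under the alternative.

We have described the reduction with real arithmetic. Given the types, each simulated data coordinate is either an exact constant or has a density bounded by a polynomial in $n$. Working with sufficiently many extra digits, polynomially many in all, therefore changes the digits read by the estimator with probability $o(1)$.

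Since $n$ and $N$ are polynomial in $k$, we have solved CLWE in polynomial time with advantage at least $1/3-o(1)$. By (F3), this contradicts Assumption 2. All the distributions used have independent standard normal errors. ∎

### C. Proofs for the Applications

**Proof of Corollary 1.** The bias terms are smaller than $n^{-1/2}$ by a power of $n$ exactly in the following ranges:

- $\epsilon_n^{1+\beta}$, when $a<\beta/(1+\beta)$;
- $r_n^{1+\beta}$, when $a<2\beta/(1+\beta)$;
- $\xi_n$, when $a<(4b+3\beta)/(8+3\beta)$.

When an inequality is reversed, the corresponding term is larger than $n^{-1/2}$ by a power of $n$. The impossibility claims then follow from Theorems 2 and 3.

In the positive cases, Theorem 1 shows that the estimator equals $\theta^*+o_p(n^{-1/2})$. We have $\theta^*-\theta_0=-\mathbb U[\psi_{ij}]/(2\bar Y)$, where $\psi_{ij}$ has mean zero and bounded fourth moment. The Hoeffding decomposition, Lyapunov's theorem and $|I_4|/n\to1$ give $\sqrt{n/V}\,(\theta^*-\theta_0)\to_d\mathcal N(0,1)$.

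For the variance, let $\chi_i$ be the average of $\psi_{ij}$ over $j\in I_4\setminus\{i\}$. By Jensen's inequality, Lemma A.2(1) and the consistency of $\hat\theta^D$,
$$
|I_4|^{-1}\sum_{i\in I_4}(\hat\chi_i-\chi_i)^2\le\mathbb U[(\hat\psi_{ij}-\psi_{ij})^2]=o_p(1).
$$
Also, $\mathbb E[(\chi_i-\mathbb E[\psi_{ij}\mid W_i])^2]=O(1/n)$. The law of large numbers now gives $\hat V-V\to_p0$. ∎

**Proof of Corollary 2.** In the family of Section B.1, replace $Y$ by $1\{Y+U^*>1\}$, where $U^*$ is an independent standard normal. With $B=V+\tau u'Z$, the new regression function is $\Phi(B/\sqrt2)$. Symmetry gives $p_0=1/2$.

Given the type, $\Phi(B/\sqrt2)$ has density at most $3/s$ for the first two types and at most $3/2$ for the third. The margin condition follows as in Lemma B.1.

Let $F$ be the distribution function of $B$, and let $\varphi_2$ be the $\mathcal N(0,2)$ density. Then
$$
\text{AUC}=\tfrac12+2\int F(1-F)\,\varphi_2=1-2\int(F-\tfrac12)^2\varphi_2 .
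$$
Substituting the inversion formula $F(y)-\frac12=\pi^{-1}\int_0^\infty\phi_\delta(t)\,t^{-1}\sin(ty)\,dt$ gives
$$
\text{AUC}=1-\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty\phi_\delta(t)\,\phi_\delta(t')\,\frac{e^{-(t-t')^2}-e^{-(t+t')^2}}{tt'}\,dt\,dt' .
$$
The last factor is nonnegative, and
$$
\phi_\delta(t)\phi_\delta(t')-\phi_0(t)\phi_0(t')\ge\phi_0(t)\{\phi_\delta(t')-\phi_0(t')\}\ge0 .
$$
Restrict the integral to $t,t'\in\mathcal I$ with $|t-t'|\le1$, a set of area at least $1/\tau$. By (B.1), the AUC at $0$ exceeds the AUC at $\delta$ by at least $c\alpha^2\delta\tau/\omega^2$. This is the separation in Lemma B.1.

The binary outcomes can be generated from those in Lemma B.2. The AUC at $\delta=0$ does not depend on $u$, and simulation approximates it to any inverse-polynomial accuracy in polynomial time. The proof of Theorem 3 therefore applies. ∎
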